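# A Threshold Between Bounded and Logarithmic Excess Error in Predicting Almost Every Binary Finite-State Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential prediction is studied for stationary binary sources with a known number $S\ge2$ of hidden states and unknown, strictly positive transition probabilities. For Lebesgue-almost every such source, we determine the least attainable order of the expected number of errors in excess of $n$ times the predictability. The order is $\log n$ if the entropy rate exceeds the forgetting rate of the filter and some past produces a tie between the two symbols that is broken to first order by a change of the parameters. Otherwise the excess is bounded. One plug-in predictor attains both orders, and no predictor improves on the logarithmic order on a set of positive volume. For every $S$, each of the two regions contains an open set.**

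***Index Terms*—Universal prediction, predictability, hidden Markov sources, Blackwell measure, Lyapunov exponents.**

## I. Introduction

In [1], Merhav, Feder, and Gutman asked how quickly the least possible error rate can be approached by a predictor that knows the class of the source, for instance a bound on its number of states, but not its parameters. They gave the answer for binary Markov sources, whose state is visible: a majority count makes a bounded expected number of extra errors. They also explained why Rissanen's bound [2], which charges order $\log n$ to most sources in a class, has no direct counterpart there. The optimal predictor is the same over a whole region of parameters, and within that region nothing has to be learned.

When the states are hidden, the optimal predictor may change under arbitrarily small perturbations of the source. The best general upper bound known to us is then $O(\sqrt{n\log n})$ extra errors. It follows from the error bounds for mixture predictors [3], [4] and the logarithmic redundancy of hidden Markov sources, whose prediction under logarithmic loss is treated in [5]. Work on classification and bandit problems [6], [7] shows that faster rates are governed by the probability of a near tie. There, the behavior of that probability is an assumption. Here it must be derived from the law of the filter, the Blackwell measure [8], which is often a fractal.

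For a binary chain observed through a binary channel, this measure is known to be singular in one region [9], and absolutely continuous almost everywhere in another, where a transversality condition holds [10], [11]. Recent work proves absolute continuity for supercritical products of independent $2\times2$ matrices under exponential separation [12], and for projections of certain self-conformal and self-similar measures [13], [14]. These results do not cover filters with an arbitrary number of states. Moreover, the existence of a density says nothing about the single level $1/2$ at which predictions are decided.

In this paper, the question of [1] is answered, up to constant factors, for almost every binary source with $S$ hidden states and positive transition probabilities. Let $h$ be the entropy rate and $\chi$ the exponential rate at which the filter forgets its initial condition. If $h<\chi$, the expected number of extra errors can be kept bounded, even when the source has exact ties. If $h>\chi$ and there is a tie with nonzero gradient in the parameter, a bound of Rissanen's type holds: every predictor makes at least order $\log n$ extra errors, and this order is attained. If there is no such tie, the excess is again bounded. All these statements allow an exceptional set of volume zero, and their constants depend on the source.

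Several ideas are borrowed. We use a local smoothing inequality of Chen, Guo, and Yang [15], whose connection with projections of fractal measures goes through [16]. Finite-order separation is obtained from analyticity and compactness, as in [17]. Passing from typical projections to all projections follows the principle of [18], and positivity is proved by a density point argument in the manner of [19] and [14].

Section II states the result and reduces it to a theorem on near ties. Section III shows that the conditional probability has a regular distribution for almost every source with $h>\chi$. Finally, Section IV transfers this regularity to the level $1/2$ and treats the case $h<\chi$.

## II. Bounds on the Expected Number of Errors

Fix $S\ge2$. A source is a pair $\theta=(M_0,M_1)$ of positive $S\times S$ matrices with stochastic sum, where $M_a(i,j)$ is the probability of emitting $a$ and moving to state $j$ from state $i$. Omitting one entry per state identifies the class with an open convex set $\Theta\subset[0,1]^d$, $d=2S^2-S$. "Almost every" refers to volume in $\Theta$. The source is stationary, so a word $w=w_1\cdots w_n$ has probability
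$$P_\theta(w)=\mu_\theta M_w\mathbf 1,\qquad M_w=M_{w_1}\cdots M_{w_n},$$
where $\mu_\theta$ is the stationary row vector.

For a past $x=\cdots x_{-1}x_0$, define the *bias* $b_x(\theta)=P_\theta(1|x)-P_\theta(0|x)$ as the limit over finite suffixes of $x$. It exists for every $x$ and is analytic in $\theta$, as recalled below. The *predictability* is $\pi_\theta=\frac12(1-E_\theta|b_x|)$. For a possibly randomized predictor $f$ making $n_e(f)$ errors on $x_1,\ldots,x_n$, put
$$R_n(f,\theta)=E_\theta n_e(f)-n\pi_\theta .$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the Lyapunov exponents of $M_{x_1}\cdots M_{x_n}$ under $P_\theta$. The entropy rate is $h=-\gamma_1$, and the *forgetting rate* is $\chi=\gamma_1-\gamma_2$ [20]. A *regular tie* is a past $x$ with $b_x(\theta)=0$ and $\nabla b_x(\theta)\ne0$. Define
$$\mathcal L=\{\theta:\ h>\chi\text{ and }\theta\text{ has a regular tie}\}.$$

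Our predictor $f^*$ is as follows. Let $F(\theta)$ be the vector of probabilities of the words of length $2S$. At time $t\ge4S$, write $x_1\cdots x_t=yw$ with $|w|=\lfloor t/2\rfloor$, and let $\hat F$ be the empirical frequencies of those words in $y$. Choose $\hat\theta\in\Theta$ minimizing $|F(\hat\theta)-\hat F|$ to within $1/t$, and predict
$$\hat x_{t+1}=1\{P_{\hat\theta}(w1)>P_{\hat\theta}(w0)\}.\tag{1}$$
For $t<4S$, predict $0$.

*Theorem 1:*

a) There is a function $c(\theta)>0$ on $\mathcal L$ such that, for every predictor $f$ and almost every $\theta\in\mathcal L$,
$$\liminf_{n\to\infty}R_n(f,\theta)/\ln n\ge c(\theta).$$

b) For almost every $\theta\in\mathcal L$, $R_n(f^*,\theta)=O(\ln n)$. For almost every $\theta\notin\mathcal L$, $\sup_nR_n(f^*,\theta)<\infty$.

c) Each of the regions $h>\chi$ and $h<\chi$ contains a nonempty open set of sources with regular ties.

The threshold has a simple meaning. There are about $e^{hk}$ typical contexts of length $k$, and each determines the bias to within $e^{-\chi k}$. If $h<\chi$, their decision boundaries occupy a vanishing part of $\Theta$. If $h>\chi$, they are numerous enough to fill it, and the task is to show that they do. For $S=2$, the condition $h>\chi$ reads $3h+E_\theta\ln|\det M_{x_1}|>0$.

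Parts a) and b) also hold for almost every positive Markov chain observed through a binary-output memoryless channel, that is, for $M_a=A\,\mathrm{diag}(p_a)$. Indeed, suppose $A$ is invertible and $p_1$ has distinct entries. Then $(A,p_1,G)\mapsto(G^{-1}M_0G,G^{-1}M_1G)$, with $G\mathbf1=\mathbf1$ and $G$ near the identity, gives local coordinates on $\Theta$. Its inverse is found by diagonalizing $(M_0+M_1)^{-1}M_1$. Neither the process nor membership in $\mathcal L$ depends on $G$, so Fubini's theorem applies.

We now collect the notation for the proofs. Let $\Theta^\circ$ consist of the sources satisfying the following conditions.

G1) $M_0,M_1$ are invertible, and the maps $Y\mapsto M_aYM_a^{-1}$ generate the algebra of all linear operators on the traceless matrices.

G2) The vector $v=(M_1-M_0)\mathbf1$ is not a multiple of $\mathbf1$.

This set is open and has full volume (see the Appendix). It suffices to work in a small cube $U$ about a point $\theta_*\in\Theta^\circ$. Constants $C,c>0$ may depend on $U$, but not on words, pasts, or scales. We write $\asymp$ for equality up to such constants.

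Let $[w]$ be the set of pasts ending in $w$, and $P^i_\theta$ the law of the past given that the current state is $i$. Positivity gives
$$P_\theta(uw)\asymp P_\theta(u)P_\theta(w),\qquad P_\theta^i[w]\asymp P_\theta(w)\asymp\|M_w\|,\tag{2}$$
$$|\ln P_\theta(w)-\ln P_{\theta'}(w)|\le C|w|\,|\theta-\theta'|,\tag{3}$$
and (3) holds for $P^i$ as well.

On the simplex $\Delta$ of probability row vectors, put $T_w(z)=zM_w/(zM_w\mathbf1)$ and $\beta_w(z)=T_w(z)v$. The maps $T_a$ contract Hilbert's projective metric. Hence all compositions of a suitable fixed length contract a complex neighborhood of $\Delta$ into itself, also for complex $\theta$ near $\theta_*$ (cf. [21]). The filter $z_x=\lim_kT_{x_{-k}\cdots x_0}(z)$ and the bias $b_x=z_xv$ are therefore holomorphic and uniformly bounded near $U$. Moreover $b_{xw}=\beta_w(z_x)$, and for some $q<1$,
$$|b_{xw}-\beta_w(z)|+|\nabla b_{xw}-\nabla\beta_w(z)|\le Cq^{|w|},\qquad z\in\Delta.\tag{4}$$
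Write $\bar b_w$ for $\beta_w$ evaluated at the uniform vector.

Let $C_0$ bound the ratios of entries of each $M_a$. Let $\Phi$ be the compact family of functions $\varphi(z)=z\alpha/z\alpha'$ on $\Delta$ with minimum $0$ and maximum $1$, where $\alpha'$ is positive with ratios of entries at most $C_0$. For any $\alpha$ and positive $\alpha'$,
$$\frac{zM_w\alpha}{zM_w\alpha'}-\frac{z'M_w\alpha}{z'M_w\alpha'}
=\frac{(z\wedge z')(\wedge^2M_w)(\alpha\wedge\alpha')}{(zM_w\alpha')(z'M_w\alpha')}.\tag{5}$$
Let $\lambda_w$ be the oscillation of $\beta_w$ on $\Delta$. Then $\beta_w=\text{const}+\lambda_w\varphi$ with $\varphi\in\Phi$. By (4), (5), and invertibility,
$$c\lambda_w\le\lambda_{aw}\le\lambda_w,\qquad c^{|w|+1}\le\lambda_w\le Cq^{|w|},\qquad
|\lambda_w(\theta)-\lambda_w(\theta')|\le Cq^{|w|}|\theta-\theta'|.\tag{6}$$

The next lemma is proved in the Appendix.

*Lemma 1:* On $U$, $P_\theta\{|b_x|\le r\}\le Cr^c$ for all $r>0$.

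The quantity that controls prediction is
$$g_\epsilon(\theta)=\epsilon^{-2}E_\theta\big(\epsilon|\nabla b_x|-|b_x|\big)_+ .\tag{7}$$
Since $\epsilon^2g_\epsilon$ increases with $\epsilon$, it is enough to estimate it for dyadic $\epsilon$. The following theorem is proved in Section IV.

*Theorem 2:* For almost every $\theta\in\mathcal L$,
$$0<\liminf_{\epsilon\to0}g_\epsilon(\theta)\le\limsup_{\epsilon\to0}g_\epsilon(\theta)<\infty .$$
For almost every $\theta\notin\mathcal L$, there is $\delta>0$ such that $g_\epsilon(\theta)=O(\epsilon^\delta)$.

*Proof of Theorem 1:* Conditioning on the whole past $x$ at time $t$ gives $R_n=\sum_{t<n}r_t$, where
$$r_t(\theta)=E_\theta\big[\,|b_x|\,;\ \hat x_{t+1}\text{ is the less likely symbol}\big]\ge0 .$$
For a fixed decision, the integrand is a 1-Lipschitz function of $b_x$.

a) By Theorem 2, almost all of $\mathcal L$ is covered by countably many sets
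$$A=\{\theta\in U:\ 1/j\le g_\epsilon(\theta)\le j\text{ for all }\epsilon\le1/j\}.$$
Fix one of them, and let $\theta\in A$. The function $H(\epsilon)=E_\theta[\,|\nabla b_x|\,;|b_x|\le\epsilon|\nabla b_x|\,]$ lies between $\epsilon g_\epsilon$ and $4\epsilon g_{2\epsilon}$. Thus, with $a=1/(8j^2)$, we have $H(\epsilon)-H(a\epsilon)\ge\epsilon/(2j)$ for small $\epsilon$. Covering the unit sphere by finitely many caps, we find a unit vector $e$ such that the event
$$\mathcal E=\Big\{a\epsilon|\nabla b_x|<|b_x|\le\epsilon|\nabla b_x|,\ \ \Big|e+\operatorname{sgn}(b_x)\frac{\nabla b_x}{|\nabla b_x|}\Big|\le\frac14\Big\}$$
satisfies $E_\theta[\,|\nabla b_x|\,;\mathcal E]\ge c\epsilon$.

Let $\theta'$ lie in the ball $B$ of radius $\epsilon$ about $\theta+4\epsilon e$. On $\mathcal E$, the linear approximation to $b_x(\theta')$ has sign opposite to $b_x(\theta)$ and modulus at least $\epsilon|\nabla b_x|$. The function $m(s,s')=\min\{|s|,|s'|\}1\{ss'<0\}$ is Lipschitz. Hence, by Lemma 1, for small $\epsilon$,
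$$E_\theta\,m\big(b_x(\theta),b_x(\theta')\big)\ge ac\epsilon^2-C\epsilon^2P_\theta\{|b_x|\le C\epsilon\}\ge c'\epsilon^2.\tag{8}$$

For $\epsilon^{-2}/4\le t<\epsilon^{-2}$, write the observations as $yw$, with $|w|\asymp\ln(1/\epsilon)$ so large that the error in (4) is at most $\epsilon^3$. A decision cannot agree with two opposite signs. Therefore, by (2) and (3),
$$r_t(\theta)+r_t(\theta')\ge c\sum_y\min\{P_\theta(y),P_{\theta'}(y)\}\sum_wP_\theta(w)\,m\big(\bar b_w(\theta),\bar b_w(\theta')\big)-2\epsilon^3 .$$
The divergence $D$ between the two laws of $y$ is at most $Ct\epsilon^2\le C$, even if the states are revealed. The first sum is at least $\frac12e^{-D}$. Taking $\epsilon=2^{-k}$ and using (8), we obtain, for all large $k$,
$$\sum_{4^{k-1}\le t<4^k}\big(r_t(\theta)+r_t(\theta')\big)\ge2c_1,\qquad\theta'\in B,\tag{9}$$
where $c_1>0$ depends only on $A$.

Let $A_k$ be the set of $\theta\in A$ whose own sum in (9) is less than $c_1$. By (9), the ball $B$ attached to any point of $A_k$ misses $A_k$. Consequently, for some integer $l=l(d)$, every dyadic cube of side $2^{l-k}$ contains a dyadic cube of side $2^{-l-k}$ that misses $A_k$. Indeed, either the middle third of the cube misses $A_k$, or it contains a point whose ball can be used. Select one such subcube in every cube.

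For $\theta$ uniform on $[0,1]^d$, consider the events that $\theta$ lies in a selected subcube, as $k$ runs through the large multiples of $2l$. They are independent, and each has probability $2^{-2ld}$. By the strong law, almost every $\theta\in A$ lies outside $A_k$ for a set of $k$ of lower density at least $2^{-2ld}/(2l)$. Each such $k$ contributes at least $c_1$ extra errors. This proves a).

b) Two $S$-state sources with the same $F$ generate the same process [22]. The map $F$ is rational, and the Zariski closure $Z$ of its image has dimension equal to the maximal rank of $dF$. For almost every $\theta$, this rank is attained and $F(\theta)$ is a nonsingular point of $Z$. Then $F$ is a submersion onto $Z$ near $\theta$.

Fix such a $\theta$, and put $\epsilon=C(|\hat F-F(\theta)|+1/t)$. If $\epsilon$ is below a fixed constant, $\hat\theta$ generates the same process as some $\theta'$ with $|\theta'-\theta|\le\epsilon$. By exponential mixing, $E_\theta\epsilon^4\le C/t^2$, so the contrary event has probability $O(t^{-2})$.

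By (2), we may treat $y$ and $w$ in (1) as independent, at the cost of a constant factor. If the rules (1) for $\theta$ and $\theta'$ disagree at $w$, then (4) gives $|b_x|\le\epsilon|\nabla b_x|+C\epsilon^2$ on $[w]$. In that case, either $|b_x|\le2C\epsilon^2$ or $|b_x|\le(4\epsilon|\nabla b_x|-|b_x|)_+$. By Lemma 1,
$$r_t(\theta)\le C\,E_\theta\big[\epsilon^2g_{4\epsilon}(\theta)+\epsilon^{2+c}\big]+O(t^{-2}).$$
By Theorem 2, this is $O(1/t)$ for almost every $\theta\in\mathcal L$, and it is summable for almost every $\theta\notin\mathcal L$. This proves b). Part c) is proved in the Appendix. □

## III. The Distribution of the Bias

Call $\theta$ *smooth*, with constants $C_1,\delta>0$, if for every word $w$ the conditional law of $b_x(\theta)$ given $[w]$ has a density $p_w$ with
$$\int|p_w(y+r)-p_w(y)|\,dy\le C_1(|r|/\lambda_w)^\delta\quad\text{for all }r.\tag{10}$$
Every word must be covered, because the past that produces a tie need not be typical.

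*Theorem 3:* Almost every source with $h>\chi$ is smooth.

We need two lemmas, both proved in the Appendix.

*Lemma 2:* Let $h,\chi$ be the rates at $\theta_*\in\Theta^\circ$. There is $\chi'>0$ with the following property. For each small $\eta>0$, there are a complex neighborhood $V$ of $\theta_*$, a constant $c>0$, and sets $\mathcal T_n\subset\{0,1\}^n$ such that, for large $n$ and real $\theta\in V$:

a) $P_\theta(\mathcal T_n)\ge1-e^{-cn}$. For $w\in\mathcal T_n$, we have $|\ln P_\theta(w)+hn|\le\eta n$, and
$$\lambda_w,\qquad\sup_{\varphi\in\Phi}\operatorname{osc}(\varphi\circ T_w),\qquad\sup_{x,x'}\sup_V|b_{xw}-b_{x'w}|$$
are at most $e^{-(\chi-\eta)n}$.

b) For each $\varphi\in\Phi$, the following hold with probability at least $1-e^{-cn}$. The word $w$ belongs to $\mathcal T_n$, both $\lambda_w$ and $\operatorname{osc}(\varphi\circ T_w)$ are at least $e^{-(\chi+\eta)n}$, and for some $a_0,a_1$,
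$$\sup_\Delta|\varphi\circ T_w-a_0-a_1\beta_w|\le e^{-\chi'n}\operatorname{osc}(\varphi\circ T_w).$$

Fix an even Schwartz function $\psi$ with $\hat\psi$ supported in $\frac12\le|\xi|\le2$ and $\sum_j\hat\psi(2^{-j}\xi)=1$ for $\xi\ne0$. Put $\psi_R(y)=R\psi(Ry)$, and write $\|\nu\|_{[R]}=\|\psi_R*\nu\|_1$ for a measure $\nu$. This seminorm is at most a constant times the total variation norm. It changes by at most $CRr$ when the points of a probability measure move by at most $r$. It is also at most $C\sum\|\nu\|_{[R']}$, summed over dyadic $R'\in[R/4,4R]$.

*Lemma 3:* For $K\ge4$ there is $p<\infty$ with the following property. Let $R\ge1$, and let $\mathfrak m$ be a measure of mass at most one on the polynomials of degree less than $K$ with coefficients in $[-1,1]$. Suppose that each ball of radius $1/R$ in coefficient space has mass at most $\kappa/R$. If $\mathfrak m_t$ is the image of $\mathfrak m$ under evaluation at $t$, then for every $\delta>0$,
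$$\int_0^1\|\mathfrak m_t\|_{[R]}\,dt\le C_{K,\delta}\big(R^\delta\kappa^{1/p}+R^{-1}\big).$$

*Proof of Theorem 3:* The proof has three steps.

*Step 1: Distinct pasts give independent filters.* Consider the maps $t\mapsto(1+t)/(3+2t)$ and $t\mapsto(2+3t)/(1+t)$ of $[0,\infty]$. They are injective with disjoint ranges, so composing them along distinct pasts $x$ gives distinct limits $t_x$. After clearing denominators, they act on the vectors $(1,t,\ldots,t^{S-1})$ by positive matrices $N_0,N_1$.

Any positive pair can be *normalized* to a source by $M_a=\varrho^{-1}D^{-1}N_aD$. Here $\varrho$ is the Perron eigenvalue of $N_0+N_1$, and $D$ is the diagonal matrix of its right eigenvector. Call the resulting source $\theta^\sharp$. By Vandermonde's formula, $\det(z_{y^1},\ldots,z_{y^S})\ne0$ at $\theta^\sharp$ for any $S$ distinct pasts.

Since $\Theta$ is convex, this analytic determinant has no zero of infinite order on any ray from $\theta^\sharp$. We may assume $\theta^\sharp\notin U$. Given $\ell$, compactness provides $K_0\ge1$ and $c>0$ such that, whenever the $y^i$ have distinct suffixes of length $\ell$, at each point near $U$ some radial derivative of order at most $K_0$ has modulus at least $c$. Let $I$ be a radial interval of small length $s$. Taylor's formula and the Remez inequality give
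$$\sup_E|\det(z_{y^1},\ldots,z_{y^S})|\ge cs^{K_0}\quad\text{for every }E\subset I\text{ of length at least }s/2.\tag{11}$$

For $\varphi\in\Phi$ we also have
$$\max_i|\varphi(z_{y^i})-\varphi(z_{y^1})|\ge c\,|\det(z_{y^1},\ldots,z_{y^S})|.\tag{12}$$
To see this, normalize $|\alpha'|=1$ and apply Cramer's rule to $\alpha-\varphi(z_{y^1})\alpha'$, whose norm is at least $c$.

*Step 2: An average over the parameter.* Let $h>\chi$ at $\theta_*$, and put $\tau=(h-\chi)/8$. Choose $\ell\ge(\ln S)/\tau$, and take $K_0$ from Step 1. Choose integers $K\ge\max\{4,2hK_0/\tau\}$ and $J\ge2h/\chi'$. Then choose a small $\eta$ with $(2J+1)\eta\le\tau/2$, and shrink $U$ into the neighborhood $V$ of Lemma 2.

Let $n$ be a large multiple of $\ell$, and let $m=Jn$. Fix a past $x^0$. For $w\in\mathcal T_m$, put
$$\Psi_{w,x}=e^{(\chi-\eta)m}(b_{xw}-b_{x^0w}).$$
These functions are holomorphic and bounded by one on $V$. Let $\nu_{w,i,\theta}$ be the law of $\Psi_{w,x}(\theta)$ under $P^i_\theta$. We claim that
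$$\int_U\sum_{w\in\mathcal T_m}P_\theta(w)\|\nu_{w,i,\theta}\|_{[R]}\,d\theta\le e^{-cn}
\quad\text{for }e^{(\chi+3\tau)n}\le R\le e^{(h-3\tau)n}.\tag{13}$$

By polar coordinates about $\theta^\sharp$, it suffices to bound the average over each radial interval $I$ of length $s=e^{-\tau n/K_0}$. Let $\theta_0$ be an endpoint of $I$. By (4), the last $Cn$ symbols of $x$ determine $\Psi_{w,x}$ to within $e^{-2hn}$. By (3), we may therefore evaluate all probabilities at $\theta_0$, with an error $O(ns+Re^{-2hn})$.

Rescale $I$ to $[0,1]$ and replace $\Psi_{w,x}$ by its Taylor polynomial of degree less than $K$. The coefficients lie in $[-1,1]$, and the remainder is $O(s^K)=O(e^{-2hn})$.

Call a word $u$ of length $n$ *good for $w$* if $u\in\mathcal T_n$ and $\lambda_{uw}\ge e^{-(\chi+\eta)(m+n)}$ on at least half of $I$. By Lemma 2, (2), (3), and Fubini's theorem, the pairs that are not good have total weight $O(e^{-cn})$. Discard them. For each $w$, let $\mathfrak m$ be the measure induced on the Taylor polynomials by the remaining pasts.

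Consider the remaining pasts whose polynomials lie in one ball of radius $1/R$. Their functions $\Psi_{w,x}$ differ by at most $C/R$ throughout $I$. Suppose that $S$ of them have the form $y^iu'$, where $|u'|<n$ and the $y^i$ have distinct suffixes of length $\ell$. By (6), $\lambda_{u'w}\ge e^{-(\chi+\eta)(m+n)}$ on half of $I$. By (11) and (12), at some point of $I$ two of the functions differ by at least
$$c\,s^{K_0}e^{(\chi-\eta)m-(\chi+\eta)(m+n)}\ge c\,e^{-(\chi+3\tau/2)n}.$$
For large $n$ this exceeds $C/R$, a contradiction.

Thus, when these pasts are read backward in blocks of length $\ell$, each block has at most $S-1$ possible values given the later ones. They end in at most $(S-1)^{n/\ell}\le e^{\tau n}$ good words. The ball therefore has mass at most
$$Ce^{\tau n-(h-\eta)n}\le e^{-\tau n}/R.$$
Lemma 3, with $\kappa=e^{-\tau n}$ and $\delta=\tau/(2ph)$, proves (13).

Sum (13) over $i$ and over the $O(n)$ dyadic values of $R$ in its range. By the Borel–Cantelli lemma, for almost every $\theta\in U$ and all large $n$,
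$$\sum_{w\in\mathcal T_m}P_\theta(w)\sum_{i,R}\|\nu_{w,i,\theta}\|_{[R]}\le e^{-cn}.\tag{14}$$

*Step 3: All functions in $\Phi$.* Fix a source satisfying (14). Let $\nu$ be the law of $\varphi(z_x)$ under $P_\theta^{j}$, for any $\varphi\in\Phi$ and any state $j$. Given a large frequency $\xi$, choose $n$ so that
$$\xi e^{-(\chi-\eta)m}\asymp e^{(\chi+4\tau)n}.$$
Condition on the last $m$ symbols $w$ and on the state $i$ before them. This writes $\nu$ as a mixture, with weights at most $CP_\theta(w)$, of the laws of $\varphi(z_{xw})$ under $P^i_\theta$.

By Lemma 2b), except for words of total weight $O(e^{-cn})$,
$$\varphi(z_{xw})=\text{const}+e^{-(\chi-\eta)m}\big(a_1\Psi_{w,x}+O(e^{-\chi'm})\big),\qquad ce^{-2\eta m}\le|a_1|\le Ce^{2\eta m}.$$
The error term changes $\|\cdot\|_{[\xi]}$ by $O(e^{-hn})$. The main term has seminorm $\|\nu_{w,i,\theta}\|_{[R]}$, where $R=\xi|a_1|e^{-(\chi-\eta)m}$. The interval $[R/4,4R]$ lies in the range of (13). Hence (14) gives $\|\nu\|_{[\xi]}\le C\xi^{-\delta}$ for some $\delta\in(0,1)$, uniformly in $\varphi$ and $j$.

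Summing over dyadic $\xi$ shows that $\nu$ has a density. By Bernstein's inequality, translation by $r$ changes this density in $L^1$ by at most $C\sum_{\xi\ge1}\min\{1,|r|\xi\}\xi^{-\delta}\le C|r|^\delta$. Finally, the law of $b_x$ given $[w]$ is a mixture of such laws, translated and scaled by $\lambda_w$. This proves (10). □

## IV. The Probability of a Near Tie

In this section $L$ denotes a factor bounded by $C(\ln(1/\epsilon))^C$. If $W\subset U$ is a cube of side $\lambda$ and $\mathcal E$ is a set of words of length $k$, then
$$\sum_{w\in\mathcal E}\max_WP_\theta(w)\le C(1+\lambda k)^d\max_WP_\theta(\mathcal E).\tag{15}$$
This follows from (3) on cutting $W$ into cubes of side at most $1/k$.

On a coordinate line, $\bar b_w$ is a rational function of degree at most $|w|+1$. Unless it is constant, it takes each value at most $|w|+1$ times. Hence
$$\int_U|\nabla\bar b_w|\,1\{|\bar b_w|\le r\}\,d\theta\le C(|w|+1)r.\tag{16}$$

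*Lemma 4:* Let $\epsilon^2\le r\le1$, and let $\mathcal E$ be an event depending on the last $O(\ln(1/\epsilon))$ symbols. Then
$$\int_UE_\theta\big[\,|\nabla b_x|\,;\ |b_x|\le r,\ \mathcal E\big]\,d\theta\le Lr\max_UP_\theta(\mathcal E).$$
In particular, for $\epsilon\le\sigma\le1$, the pasts with $|\nabla b_x|\le\sigma$ contribute at most $L\sigma$ to $\int_Ug_\epsilon$.

*Proof:* Replace $b_x$ by $\bar b_w$, where $w$ is a suffix of length $O(\ln(1/\epsilon))$ that determines $\mathcal E$ and makes the error in (4) at most $r$. Apply (16) and (15). For the last assertion take $r=\epsilon\sigma$. □

Let $\mathcal G\subset U$ be the set of sources that are smooth with given constants $C_1,\delta$. It is closed, by lower semicontinuity of total variation. Let $g^u_\epsilon$ be defined as in (7), with the expectation restricted to $[u]$, and put
$$D^u_\epsilon=\sum_{j\ge0}\big|g^u_{2^{-j}\epsilon}-g^u_{2^{-j-1}\epsilon}\big|.$$
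The next lemma converts regularity in the value of the bias into regularity in the parameter.

*Lemma 5:* There is $\delta'>0$ with the following property. Let $W\subset U$ be a small cube of side $\lambda$, and let $u$ be a word with $\lambda_u\ge a\lambda$ on $W$. Suppose that some coordinate derivative satisfies $|\partial_jb_x|\ge\sigma>0$ on $W\times[u]$. Then for $\epsilon\le\lambda$,
$$\int_{W\cap\mathcal G}D^u_\epsilon\,d\theta\le C_a\,\sigma^{-1}(\epsilon/\lambda)^{\delta'}\lambda^{d-1}P(u).\tag{17}$$
Here $P(u)$ is $P_\theta(u)$ at any point of $W$; these values are comparable by (3) and (6).

*Proof:* By (6), there is $c_0\in(0,\frac12]$ with $q^{|w|}\le C\lambda_w^{c_0}$ for all $w$. Cut $W$ into cubes $Q$ of side $\rho\asymp\epsilon(\lambda/\epsilon)^{c_0/4}$, with $\rho\ge\epsilon$. In each $Q$ that meets $\mathcal G$, choose $\theta_Q\in Q\cap\mathcal G$.

Partition $[u]$ into sets $[w]$ by extending $u$ backward until $\lambda_w(\theta_Q)\le\rho$ for the first time. Then $\lambda_w(\theta_Q)\asymp\rho$. On $Q\times[w]$, there is a constant vector $\zeta$ such that
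$$\nabla b_x(\theta)=\zeta+O(\rho^{c_0}),\qquad b_x(\theta)=b_x(\theta_Q)+\zeta\cdot(\theta-\theta_Q)+O(\rho^{1+c_0}).$$
The last $C\ln(1/\rho)$ symbols determine $b_x(\theta_Q)$ to within $\rho^2$. Their probabilities vary over $Q$ by a factor $1+O(\rho\ln(1/\rho))$. Therefore
$$g^w_\epsilon(\theta)=P_{\theta_Q}(w)\Big[(k_\epsilon*p_w)\big(\zeta\cdot(\theta_Q-\theta)\big)+O(\epsilon^{-2}\rho^{1+c_0})\Big],$$
where $k_\epsilon(y)=\epsilon^{-2}(\epsilon|\zeta|-|y|)_+$ and $p_w$ is the density at $\theta_Q$. The same holds with $\epsilon/2$.

Both kernels have integral $|\zeta|^2$ and are supported in $[-C\epsilon,C\epsilon]$. By (10),
$$\|(k_\epsilon-k_{\epsilon/2})*p_w\|_1\le C|\zeta|^2(\epsilon/\rho)^\delta .$$
Integrate over $Q$, first along hyperplanes orthogonal to $\zeta$, and sum over $w$. Only words with $|b_x(\theta_Q)|\le C\rho$ throughout $[w]$ have $g^w_\epsilon\not\equiv0$ on $Q$. We obtain
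$$\int_Q|g^u_\epsilon-g^u_{\epsilon/2}|\,d\theta\le C\Big[\Big(\frac\epsilon\rho\Big)^\delta+\Big(\frac\rho\epsilon\Big)^2\rho^{c_0}\Big]\rho^{d-1}P_{\theta_Q}\{x\in[u],\ |b_x(\theta_Q)|\le C\rho\}.$$
By the choice of $\rho$, the bracket is $O((\epsilon/\lambda)^c)$.

For each $x\in[u]$, monotonicity in coordinate $j$ shows that $\{|b_x|\le C\rho\}\cap W$ has volume at most $C\rho\sigma^{-1}\lambda^{d-1}$. Thus each suffix of length $k=\lceil C\ln(1/\rho)\rceil$ enters the last probability for at most $C\sigma^{-1}(\lambda/\rho)^{d-1}$ cubes. Sum over $Q$, using (15) and $\lambda k\le C(1+\ln(\lambda/\epsilon))$. This gives (17) for the first term of $D^u_\epsilon$. The bounds for the other terms form a geometric series. □

The last ingredient is proved in the Appendix.

*Lemma 6:* The set $\{h=\chi\}$ has volume zero.

*Proof of Theorem 2:* We treat the two sides of the threshold in turn.

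*The case $h<\chi$.* Apply Lemma 2 at $\theta_*$, with $\eta$ so small that $(h+\eta)/(\chi-\eta)=1-2\kappa$ for some $\kappa>0$. Let $n=\lceil\ln(1/\epsilon)/(\chi-\eta)\rceil$. Then $|\mathcal T_n|\le C\epsilon^{-1+2\kappa}$, and $\lambda_w\le\epsilon$ for $w\in\mathcal T_n$. Put $\sigma=\epsilon^{\kappa'}$, with $0<\kappa'\le\kappa$ so small that $q^n=o(\sigma)$.

By Lemma 4, the pasts that have $|\nabla b_x|\le\sigma$ or do not end in a word of $\mathcal T_n$ contribute at most $L(\sigma+e^{-cn})$ to $\int_Ug_\epsilon$. The other pasts contribute nothing unless $\theta$ belongs to
$$\bigcup_{w\in\mathcal T_n}\{|\bar b_w|\le C\epsilon,\ |\nabla\bar b_w|\ge\sigma/2\}.$$
By (16), this set has volume at most $L\epsilon^{\kappa}$. Markov's inequality and the Borel–Cantelli lemma give $g_\epsilon=O(\epsilon^c)$ almost everywhere in $U$.

*The case $h>\chi$: upper bounds.* By Theorem 3, it suffices to work on one of countably many sets $\mathcal G$. Cut $U$ into cubes $W$ of side $\lambda\asymp\sqrt\epsilon$. For each $W$, partition the pasts into sets $[u]$ by stopping when $\lambda_u\le\lambda$ at the center of $W$. By (6), $\lambda_u\asymp\lambda$ on $W$. The gradient varies by $O(\lambda^{c_0})$ on $W\times[u]$.

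Put $\sigma=\epsilon^\kappa$, with $\kappa=\frac18\min\{c_0,\delta'\}$. Call $(W,u)$ *steep* if some coordinate derivative has modulus at least $\sigma$ throughout $W\times[u]$. On the other pairs $|\nabla b_x|\le C\sigma$, so by Lemma 4 they contribute at most $L\sigma$ to the integrals of $g_\epsilon$ and $g_{\epsilon/2}$.

A steep pair contributes only if $|b_x|\le C\lambda$ throughout $W\times[u]$. For these pairs, Lemma 4 gives $\sum\sigma\lambda^dP(u)\le L\lambda$. By (17),
$$\sum_{(W,u)\text{ steep}}\int_{W\cap\mathcal G}D^u_\epsilon\,d\theta\le L\sigma^{-2}\epsilon^{\delta'/2}\le C\epsilon^c.\tag{18}$$
It follows that $\int_{\mathcal G}|g_\epsilon-g_{\epsilon/2}|\le C\epsilon^c$. Hence $g_\epsilon$ has a finite limit $g$, along dyadic $\epsilon$, almost everywhere on $\mathcal G$.

Suppose that $\theta\in W$ has no regular tie and $(W,u)$ is steep. Then $b_x(\theta)$ has no zero on the compact set $[u]$. Thus $g^u_{\epsilon'}(\theta)=0$ for small $\epsilon'$, and so $g^u_\epsilon(\theta)\le D^u_\epsilon(\theta)$. By (18), the integral of $g_\epsilon$ over the sources in $\mathcal G$ without regular ties is $O(\epsilon^c)$. Almost all of them therefore have $g_\epsilon=O(\epsilon^{c/2})$.

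*The case $h>\chi$: positivity.* Let $Z=\{\theta\in\mathcal G:g(\theta)=0\}$. It remains to show that no Lebesgue density point $\theta_0$ of $Z$ has a regular tie. Suppose that $b_x(\theta_0)=0$ and $|\partial_jb_x(\theta_0)|=2\sigma>0$.

Let $u$ be a long suffix of $x$, and let $W$ be the cube centered at $\theta_0$ with side $\lambda=8\lambda_u(\theta_0)/\sigma$. By (4) and (6), Lemma 5 applies with constants independent of $u$. Fix a small $r>0$ and a dyadic $\epsilon\in[r\lambda,2r\lambda]$. On $Z$, the limit of $g^u_{\epsilon'}$ is zero, so $g^u_\epsilon\le D^u_\epsilon$. On all of $W$, $g^u_\epsilon\le CP(u)/\epsilon$. Hence
$$\int_Wg^u_\epsilon\,d\theta\le C\Big(r^{\delta'}+\frac{\operatorname{vol}(W\setminus Z)}{r\operatorname{vol}(W)}\Big)\lambda^{d-1}P(u).\tag{19}$$

On the other hand, every $y\in[u]$ has $|b_y(\theta_0)|\le\sigma\lambda/8$. On each line in direction $j$ passing within $c\lambda$ of $\theta_0$, the function $b_y$ therefore has a zero in the middle half of $W$. It follows that
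$$\int_W\epsilon^{-2}(\epsilon|\nabla b_y|-|b_y|)_+\,d\theta\ge c\lambda^{d-1},$$
with $c$ independent of $r$. Average over $y$ under $P_{\theta_0}$, and pass to $P_\theta$ through suffixes of length $C\ln(1/\lambda)$, as in Lemma 5. As $|u|\to\infty$, this yields
$$\int_Wg^u_\epsilon\,d\theta\ge(c-o(1))\lambda^{d-1}P(u).$$
Since $\theta_0$ is a density point, (19) gives $c\le Cr^{\delta'}$. This is false for small $r$. Together with Lemma 6, this completes the proof of Theorem 2. □

## Appendix

*The Set $\Theta^\circ$:* Conditions G1) and G2) are Zariski open, and G2) holds somewhere. Condition G1) holds for two generators of a dense subgroup of $SL_S(\mathbb R)$, by Burnside's theorem. It therefore holds for some positive pair, and normalization preserves it. Thus $\Theta\setminus\Theta^\circ$ lies in a proper algebraic set.

Under G1), the group generated by the matrices $M_a/|\det M_a|^{1/S}$ is unbounded, by Perron's theorem. The Lie algebra of its Zariski closure is then a nonzero invariant space of traceless matrices, and so consists of all of them. Hence $M_0$, $M_1$, and the scalars generate a Zariski dense subsemigroup of $GL_S(\mathbb R)$.

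*Proof of Lemma 1:* The span of the vectors $z_x$ is invariant under $M_0,M_1$, so it is $\mathbb R^S$. By compactness and contraction, there are $\ell$ and $c$ such that, for each $\varphi\in\Phi$ and real $a$, some word $u$ of length $\ell$ has $|\varphi\circ T_u-a|\ge c$ on $\Delta$. Thus, given any suffix $w$ of length $j\ell$, the preceding block forces $|b_x|\ge c\lambda_w\ge e^{-C(j+1)}$ with conditional probability at least $c$. Therefore $P_\theta\{|b_x|<e^{-Ck}\}\le(1-c)^k$. □

*Proof of Lemma 2:* We use the following known facts [23], [24]. Let $G_1,G_2,\ldots$ be i.i.d. invertible matrices with $E\ln\max\{\|G_1\|,\|G_1^{-1}\|\}<\infty$, whose support generates, with the scalars, a Zariski dense semigroup. Then the Lyapunov exponents are distinct. Moreover, $n^{-1}\ln|\wedge^k(G_n\cdots G_1)\omega|$ converges in $L^1$ to the sum of the first $k$ exponents, uniformly over unit vectors $\omega$.

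Read the source $\theta_*$ backward and cut it at the visits to state 1. The resulting words are i.i.d., their lengths have exponential tails, and both one-letter words occur. Each letter changes the logarithms above by $O(1)$. Hence the $\gamma_k$ are distinct, and for a word $w$ of length $n$,
$$n^{-1}\ln|\wedge^kM_w\,\omega|\to\Gamma_k:=\gamma_1+\cdots+\gamma_k$$
in $L^1$, uniformly in $\omega$ and in the final state. The same holds for $n^{-1}\ln\|\wedge^kM_w\|$.

Choose a block length for which all these expectations are within $\eta/3$ of their limits. By continuity they stay within $\eta/2$ when the matrices or the probabilities are slightly perturbed. Azuma's inequality, applied to successive blocks from right to left, gives for real $\theta$ near $\theta_*$
$$P_\theta\{|\wedge^2M_w\,\omega|<e^{(\Gamma_2-\eta)n}\}\le e^{-cn}.\tag{A.1}$$

Let $\mathcal T_n$ consist of the words for which, at $\theta_*$, the product of the norms $\|\wedge^kM_u\|$ over the blocks $u$ is at most $e^{(\Gamma_k+2\eta/3)n}$ for every $k$, and $|M_w\mathbf1|\ge e^{(\gamma_1-2\eta/3)n}$. The same inequality gives $P_\theta(\mathcal T_n)\ge1-e^{-cn}$. For $w\in\mathcal T_n$, on a small complex neighborhood $V$,
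$$\|\wedge^kM_w\|\le e^{(\Gamma_k+\eta)n},\qquad|zM_w\mathbf1|\ge e^{(\gamma_1-\eta)n},\tag{A.2}$$
where $z\in\Delta$ or $z=z_x(\theta)$. The second bound holds because $zM_w\mathbf1$ is a product of $n$ one-step conditional probabilities, which are equicontinuous in $\theta$ and bounded away from zero.

For unit vectors $\omega,\omega'$, (A.1) and (A.2) show that, outside probability $3e^{-cn}$,
$$\sin\angle(\wedge^2M_w\,\omega,\wedge^2M_w\,\omega')\le\frac{\|M_w\|\,\|\wedge^3M_w\|}{|\wedge^2M_w\,\omega|\,|\wedge^2M_w\,\omega'|}\le e^{-(\gamma_2-\gamma_3-4\eta)n}.\tag{A.3}$$
For $S=2$ the angle is zero, and we set $\gamma_3=-\infty$.

Now replace $\eta$ by $\eta/4$. Part a) and the lower bounds in b) follow from (2), (5), (A.1), and (A.2). For the approximation in b), write (5) for $\varphi\circ T_w$ and for $\beta_w$, with $z'$ fixed. By (A.3), the numerators are proportional up to the stated angle. The directions of $M_w\alpha'$ and $M_w\mathbf1$, which determine the denominators, differ by $O(q^n)$. This gives b) with $\chi'=\frac12\min\{\gamma_2-\gamma_3,\ln(1/q)\}$. □

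*Proof of Lemma 3:* Put
$$\omega(s;\mathbf v)=\sum_{j=1}^{K-2}\frac{v_js^j}{j!}+\frac{s^K}{K!},\qquad
\mathcal Af(x,y;\mathbf v)=\int f\big(x-s,\,y-\omega(s;\mathbf v)\big)\,\phi(s,\mathbf v)\,ds,$$
where $\phi$ is a smooth cutoff with small support, equal to one near the origin. Proposition 5.2 of [15], with $d=K-1$ in the notation there, states that for all sufficiently large $p$ and all $\delta>0$,
$$\|\mathcal AP_kf\|_{L^p(\mathbb R^K)}\le C2^{-k(K-1)/p+\delta k}\|f\|_{L^p(\mathbb R^2)},\qquad k\ge1.\tag{A.4}$$
Here $P_k$ is the Littlewood–Paley projection to frequencies of order $2^k$.

Write $y-\omega(x-t;\mathbf v)=a(t)-(-t)^K/K!$. The map $(x,y,\mathbf v)\mapsto a$ is a triangular change of variables onto the polynomials of degree less than $K$. It has constant Jacobian and fixes the origin.

Let $G(t,y)$ have $y$-frequencies of modulus in $[R/2,2R]$, and put $\mathcal BG(a)=\int G(t,a(t))\,dt$. Apply (A.4) to $f(t,y)=G(t,y+(-t)^K/K!)$, and sum over $2^k\ge cR$. For $G$ supported near $t=0$ and a small ball $B$ about $a=0$, we get
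$$\|\mathcal BG\|_{L^p(B)}\le CR^{-(K-1)/p+\delta}\|G\|_p .$$
Rescaling $t$ and shearing $y$ by polynomials extends this, uniformly, to $G$ supported in $0\le t\le1$ and to all unit balls $B$.

The spectrum of $\mathcal BG$ lies in a ball of radius $CR$. Thus $\mathcal BG$ equals its convolution with an even Schwartz kernel $\phi_R$ of width $1/R$. By the hypothesis on $\mathfrak m$,
$$(|\phi_R|*\mathfrak m)(a)\le C\kappa R^{K-1}(1+|a|)^{-K-1}.$$
Hölder's inequality now gives $\int|\mathcal BG|\,d\mathfrak m\le CR^\delta\kappa^{1/p}\|G\|_p$.

Take $G$ to be the convolution in $y$ of $\psi_R$ with the sign of $\psi_R*\mathfrak m_t$, the latter restricted to $[0,1]\times[-K-1,K+1]$. Then $\|G\|_p\le C$, and $\int\mathcal BG\,d\mathfrak m$ is the integral of $|\psi_R*\mathfrak m_t|$ over that rectangle. The integral outside it is $O(1/R)$. □

*Proof of Lemma 6:* We adapt an argument of Peres [25]. Let $\theta(t)$ be the normalization of $(M_0,e^tM_1)$, with Perron eigenvalue $\varrho(t)$. This is an analytic flow that preserves G1), the only condition used in (A.3). Let $\Gamma_k(t)$ be the sum of the first $k$ exponents of the fixed matrices $M_a$ under $P_{\theta(t)}$. Then
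$$\chi(\theta(t))=2\Gamma_1(t)-\Gamma_2(t),\qquad h(\theta(t))=\ln\varrho(t)-tP_{\theta(t)}(1)-\Gamma_1(t).$$

Take $\omega=\mathbf1$ for $k=1$ and any nonzero $\omega$ for $k=2$, and put
$$\xi_n=\ln|\wedge^kM_{x_1\cdots x_n}\omega|-\ln|\wedge^kM_{x_2\cdots x_n}\omega| .$$
By projective contraction for $k=1$, and by (A.3) for $k=2$, we have $E_\theta|\xi_{n+1}-\xi_n|\le Ce^{-cn}$. For small complex $t$, $|P_{\theta(t)}(w)|\le e^{C|t||w|}P_\theta(w)$. Hence $E_{\theta(t)}\xi_n$ converges uniformly near $t=0$. By stationarity, its limit for real $t$ is $\Gamma_k(t)$. Thus $h-\chi$ is analytic along every orbit satisfying G1).

As $t\to\infty$, $P_{\theta(t)}(0)\to0$, so $h\to0$. Meanwhile $\chi$ stays bounded below by the contraction rate of the fixed maps $T_a$. Hence $h=\chi$ for only countably many $t$ on each such orbit, and Fubini's theorem gives the result. □

*Proof of Theorem 1c):* Choose distinct positive probability vectors $\mu^0,\mu^1$, and $\rho_0,\rho_1\in(0,1)$ with $\rho_0^{S-1}+\rho_1^{S-1}>1$. Put $A_a=\rho_aI+(1-\rho_a)\mathbf1\mu^a$. Choose $e$ with $\mu^0e<0<\mu^1e$. For small $s>0$, consider a small neighborhood of the source
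$$M_0=\tfrac12(I-s\,\mathrm{diag}\,e)A_0,\qquad M_1=\tfrac12(I+s\,\mathrm{diag}\,e)A_1 .$$
In this neighborhood $v$ is small, and $T_a$ is $C^1$-close to a similarity of ratio $\rho_a$. Thus $h$ is close to $\ln2$, and $\chi$ is close to $-\frac12\ln(\rho_0\rho_1)$.

Let $\mathcal K$ be the set of all $z_x$. If $T_0\mathcal K$ and $T_1\mathcal K$ were disjoint, a small Hilbert neighborhood of $\mathcal K$ would contain two disjoint images of itself. Their total volume would exceed its own, which is impossible. So the two sets meet, and the attractor $\mathcal K$ is connected [26].

The bias is negative for the all-zero past and positive for the all-one past. Hence there is a tie. The derivative of $b_x$ in the direction $(-A_0/2,A_1/2)$ is $1+O(|v|)$, so the tie is regular. Finally, the constraint on $\rho_0,\rho_1$ allows both $\rho_0\rho_1>\frac14$, which gives $h>\chi$, and $\rho_0\rho_1<\frac14$, which gives $h<\chi$. □
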